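# No Server Optimizer Removes Client Sampling Noise Before Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated methods pass the average update of a random cohort to a server optimizer. Malinovsky, Mishchenko and Richtárik (2022) analyze one such method, Nastya. Their strongly convex bound contains a client sampling term that limits the rate to about $1/T$. Since the number of clients is finite, one may expect a better server optimizer to remove this term.

We prove that this takes exponentially many rounds. With $M$ clients and cohorts of size $C$, no server that works from the averaged updates can beat the $1/T$ rate before order $\binom MC^{2/5}$ rounds, whatever client stepsizes it prescribes. As $M\to\infty$, the bound has the exact leading constant, and Nastya with a decreasing server stepsize attains it. The earlier lower bound for finite sums with hidden indices stops at order $M^2$. Linear convergence is possible after $\tilde O\big(\binom MC^2\big)$ rounds, so our horizon is correct up to the constant in the exponent. If the averages carry exponentially small Gaussian noise, the lower bound holds for every $T$.

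## 1 Introduction

### 1.1 Server-side optimization

In federated learning, a few clients train locally in each round and their updates are averaged. It is common to treat this average as a gradient and feed it to gradient descent, a momentum method or Adam (Reddi et al., 2021).

Malinovsky et al. (2022) analyze this practice when each client makes one shuffled pass over its data. Their error bounds have three terms, which account for initialization, client drift and client sampling. A small client stepsize removes the drift term, but the sampling term is proportional to the server stepsize and remains. We ask whether any other server optimizer can do better on this term.

### 1.2 Problem formulation

We minimize
$$f(x)=\frac1M\sum_{m=1}^Mf_m(x),\qquad f_m(x)=\frac1n\sum_{i=1}^nf_m^i(x),\qquad x\in\mathbb R^d .$$
Each round uses an independent, uniformly random cohort of $C$ clients, where $1\le C<M$. We write $N=\binom MC$ for the number of possible cohorts, so $N\ge 2^{\min\{C,M-C\}}$.

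### 1.3 What is known about client sampling

**Infinite populations.** The rate $1/T$ is optimal for general strongly convex stochastic optimization (Agarwal et al., 2012). Such bounds do not account for a fixed finite population whose members are sampled many times.

**Variance reduction.** Finite sums can be minimized at a linear rate, and their complexity is well understood (Woodworth and Srebro, 2016). Federated methods that exploit this, such as SCAFFOLD (Karimireddy et al., 2020) and FedVARP (Jhunjhunwala et al., 2022), keep state attached to individual clients.

**Hidden indices.** The closest work concerns an oracle that returns one random summand without its index, which corresponds to $C=1$. Arjevani (2017) proved that accuracy of order $M^{-2}$ then requires $\Omega(M^2)$ calls. Arjevani, Daniely, Jegelka and Lin (2020) showed that $\tilde O(M^2)$ calls recover an exact gradient. The hard instance in these papers has two types of clients, and cohorts of size $C$ solve it in $\tilde O(M^2/C)$ rounds.

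**Outer optimizers.** Khaled et al. (2025) give upper bounds for outer stepsizes and momentum in Local SGD, and Patel et al. (2024) give lower bounds. Both assume full participation, where the term studied here is zero.

## 2 Summary of Contributions

These results suggest that client sampling noise can be removed after polynomially many rounds. This is true if the server knows who participated, and also if it sees the individual updates.

> When the server uses only the cohort averages, the number of rounds needed is polynomial in the number of *cohorts*, not in the number of clients.

**Table 1.** Rounds needed before linear convergence is possible on well-conditioned problems.

| Cohort identities | Individual updates | Rounds | Reference |
|:-:|:-:|:-:|:--|
| ✓ | ✓ | $\tilde O(M/C)$ | Coupon collection |
| ✗ | ✓ | $\tilde O(M^2)$, tight for $C=1$ | Arjevani (2017); Arjevani et al. (2020) |
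| ✓ | ✗ | $\tilde O(M)$ | Linear algebra (Theorem 5) |
| ✗ | ✗ | $\Omega(N^{2/5})$ and $\tilde O(N^2)$ | **This paper** |

- **A lower bound for every server optimizer.** Theorems 1 and 3 cover the strongly convex and convex regimes. The server may be randomized, have unlimited memory and computing power, and adapt the client stepsize freely.
- **The exact constant.** Theorems 1 and 2 determine the minimax error up to a factor $1+o(1)$, including the finite-population factor $\frac{M-C}{C(M-1)}$.
- **A permanent barrier under tiny noise.** Noise of size $N^{-1/5}$ relative to the sampling noise makes the lower bound valid for all $T$ (Theorem 4).
- **A limit on small server stepsizes.** The gain stated for this regime by Malinovsky et al. is out of reach of every server. We trace it to a dropped factor $n^2$ (Section 7).

## 3 Preliminaries

### 3.1 Problem class

**Assumption 1.** Every $f_m^i$ is convex and $L$-smooth and attains its minimum. The function $f$ has a minimizer with $\|x_*\|\le D$. For given $\tau\ge\sigma>0$,
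$$\sigma_*^2:=\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma^2,\qquad \frac1{Mn}\sum_{m,i}\|\nabla f_m^i(x_*)\|^2\le\tau^2 .$$

The parameter $\tau$ only affects how small the client stepsize must be in our upper bounds. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

**Definition 1 (Client sampling variance).** We set
$$V=\frac{M-C}{C(M-1)}\,\sigma^2 .$$
By Fact (F1) in Appendix A, this bounds the variance of the cohort gradient at $x_*$.

### 3.2 Measures of information

**Definition 2 (Fisher information).** For a probability mass function $P$ on $\mathbb Z$, and for a smooth positive density $P$ on $\mathbb R$, we set respectively
$$\mathcal I(P)=4\sum_s\Big(\sqrt{P(s+1)}-\sqrt{P(s)}\Big)^2,\qquad \mathcal I(P)=4\int\big((\sqrt P)'\big)^2 .$$
For a random variable, $\mathcal I$ denotes the information of its law.

## 4 Nastya with an Arbitrary Server

**Algorithm 1.** For $t=0,\dots,T-1$:

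1. The server chooses a model $x_t$ and a client stepsize $\gamma_t>0$.
2. A cohort $S_t$ is sampled.
3. Each client $m\in S_t$ starts from $x_t$ and takes one gradient step of size $\gamma_t$ on each of its $n$ losses, in shuffled order. It ends at $x_{t,m}^n$ and forms $g_{t,m}=(x_t-x_{t,m}^n)/(\gamma_tn)$.
4. The server receives $g_t=\frac1C\sum_{m\in S_t}g_{t,m}$.

Finally, the server outputs $\hat x$.

A *server* is any measurable rule that makes these choices from the previous averages, the problem parameters and a random seed. Nastya is the rule $\gamma_t=\gamma$, $x_{t+1}=x_t-\eta g_t$. All our results hold for both Random Reshuffling and Shuffle-Once.

The model has two restrictions: the clients follow step 3, and the server uses neither $S_t$ nor the individual $g_{t,m}$. Nastya, server momentum and server Adam obey these restrictions by design. Secure aggregation (Bonawitz et al., 2017) combined with secret sampling enforces the second one.

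## 5 Warm-up: How to Hide a Mean in Subset Sums

Give client $m$ a dataset of $n$ copies of the loss $\frac\mu2\|x-a_me_1\|^2$. Then $x_*=\bar ae_1$, where $\bar a$ is the mean of the $a_m$, and
$$g_t=\beta_t\mu\Big(x_t-\frac1C\sum_{m\in S_t}a_me_1\Big),\qquad \beta_t=\frac{1-(1-\gamma_t\mu)^n}{\gamma_tn\mu}.\tag{1}$$
Whatever the server does, it learns at most one random subset average per round.

Suppose the population is known up to a shift, and the subset averages lie on a grid with $R$ points per standard deviation. Rounding the sample mean to the grid identifies $x_*$ after about $R^2$ rounds, so a hard instance needs a large $R$. However, there are only $N$ cohorts. On too fine a grid their averages form an irregular pattern, and locating that pattern reveals the shift.

The next lemma shows that the law can stay regular with $R$ of order $N^{1/5}$.

**Lemma 1 (Smooth populations).** For $z\in\mathbb R^M$, let $Z=\sum_{m\in S}z_m$, where $S$ is a uniform cohort, and let $v=\operatorname{Var}Z$. There is a bounded sequence $\Lambda_M\to1$ such that the following hold for all $1\le C<M$.

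(a) Some $z\in\mathbb Z^M$ has $v\ge N^{2/5}$ and $v\,\mathcal I(Z)\le\Lambda_M$.

(b) Some $z\in\mathbb R^M$ has $v\ge N^{2/5}$ and $v\,\mathcal I(Z+W)\le\Lambda_M$, where $W$ is an independent standard Gaussian.

Thus a cohort sum can carry as little information about a shift as a Gaussian of the same variance. A central limit theorem does not imply this, because the server sees the law at the resolution of one grid point, and in tails of probability $1/T$.

We choose $z$ at random and use a second moment calculation over pairs of cohorts, as in work on random subset sums (Impagliazzo and Naor, 1996; Borgs, Chayes and Pittel, 2001). To control the tails, we combine exponential tilting with a discrete version of an inequality of Lions and Villani (1995).

## 6 Theory

### 6.1 Strongly convex regime

**Theorem 1.** Fix $1\le C<M$, integers $n,d,T\ge1$, and parameters $0<\mu\le L$ and $\sigma,D>0$. For every server there is a problem satisfying Assumption 1, with all $f_m^i$ being $\mu$-strongly convex quadratics, on which
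$$\mathbb E\|\hat x-x_*\|^2\ \ge\ \Big(\frac{\Lambda_M\mu^2T}{V}+\frac{\pi^2}{D^2}\Big)^{-1}-\frac{V}{4\mu^2N^{2/5}} .$$

A classical stepsize schedule matches this bound.

**Theorem 2.** Let Assumption 1 hold and let $f$ be $\mu$-strongly convex. For $\epsilon\in(0,1]$, put $t_0=\lceil2\kappa^2/\epsilon^2\rceil+1$. Run Nastya from $x_0=0$ with server stepsizes $\eta_t=1/(\mu(t+t_0+1))$. Then, uniformly over the problem class,
$$\limsup_{\gamma\to0}\ \mathbb E\|x_T-x_*\|^2\le e^{2\epsilon}\Big(\frac V{\mu^2T}+\frac{t_0^2D^2}{T^2}\Big).$$

**The minimax error.** Let $M\to\infty$, with arbitrary cohort sizes, and suppose that
$$\frac{V}{\mu^2D^2}+\frac{\kappa^4\mu^2D^2}{V}\ll T\ll\binom MC^{2/5}.$$
Taking $\epsilon\to0$ slowly in Theorem 2 gives
$$\inf_{\text{servers}}\ \sup_{\text{problems}}\ \mathbb E\|\hat x-x_*\|^2=(1+o(1))\,\frac{M-C}{C(M-1)}\,\frac{\sigma^2}{\mu^2T}.$$

**Comparison with the known rate.** The sampling term of Malinovsky et al. is $8\eta V/\mu$, which becomes $\tilde O(V/(\mu^2T))$ after tuning $\eta$. In the range above, only its constant and logarithm can be improved. For $M=1000$ and $C=100$, the horizon $N^{2/5}$ exceeds $10^{55}$.

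**Other local procedures.** The proof of Theorem 1 uses only that each reply is determined by the server's choices and $\sum_{m\in S_t}a_m$. It therefore also covers several local passes, local momentum, local proximal steps, and cohort averages of gradients at any number of points chosen by the server.

### 6.2 Convex regime

**Theorem 3.** There is an absolute constant $c>0$ with the following property. If $T\le cN^{2/5}$, then for every server some problem satisfying Assumption 1 has
$$\mathbb Ef(\hat x)-f(x_*)\ge c\min\big\{LD^2,\ D\sqrt{V/T}\big\}.$$

The convex bound of Malinovsky et al. gives $O(LD^2/T+D\sqrt{V/T})$ after tuning. It is therefore optimal up to a constant throughout
$$\max\Big\{\frac{L^2D^2}{V},\frac{V}{L^2D^2}\Big\}\le T\le cN^{2/5}.$$

### 6.3 Beyond the horizon

The horizon in Theorem 1 is finite only because the server sees the averages with extreme precision.

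**Theorem 4.** In the setting of Theorem 1, let $\gamma_t\le1/L$. Suppose the server receives $g_t$ plus independent $\mathcal N(0,\nu^2I)$ noise, where $\nu^2\ge VN^{-2/5}$. Then for every $T$ and every server, some problem of the same kind has
$$\mathbb E\|\hat x-x_*\|^2\ge\Big(\frac{\Lambda_M\mu^2T}{V}+\frac{\pi^2}{D^2}\Big)^{-1}.$$

Without noise, linear convergence eventually becomes possible. Parts (i) and (ii) below adapt the quantized estimator of Arjevani et al. (2020) so that it tolerates the error of a local pass.

**Theorem 5.** Let Assumption 1 hold and let $f$ be $\mu$-strongly convex. Let $0<\rho<D$, $0<\delta<1$ and $k=\lceil\kappa\log(2D/\rho)\rceil$. A server can achieve $\|\hat x-x_*\|\le\rho$ with probability at least $1-\delta$ in $kK$ rounds, where:

(i) $K=\lceil2N^2\log(2dk/\delta)\rceil$ in the model of Algorithm 1;

(ii) $K=\lceil2M^2\log(2dk/\delta)\rceil$ if it also sees the unlabelled updates $g_{t,m}$;

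(iii) $K=\lceil M\log(Mk/\delta)\rceil$ if it sees $g_t$ and $S_t$.

**What remains open.** By (i), the exponent $2/5$ in Theorem 1 cannot be replaced by any number above $2$. We do not determine the best exponent. For large $M$, our horizon exceeds the known $M^2$ whenever $6\le C\le M-6$. We also do not settle the optimal non-convex rate.

## 7 Limits of Small Server Stepsize

Section 7 of Malinovsky et al. (January 2022 version) states a bound for $\alpha=\eta/(\gamma n)<1$ whose sampling term is
$$\frac{\alpha\gamma^2V}{(1-\alpha)(1-(1-\gamma\mu)^n)} .$$
Take $L=\mu$, $\alpha=1/2$ and $\gamma=6\log T/(\mu nT)$. With their estimate of the shuffling variance, the full bound becomes
$$O\Big(\frac{D^2}{T^2}+\frac{V\log T}{\mu^2n^2T}+\frac{M\sigma^2\log^2T}{\mu^2T^2}\Big).$$
For $C=M/2$, $n=T=M^3$ and fixed $\mu,\sigma,D$, this is $o(V/(\mu^2T))$. Theorem 1 rules this out for every server.

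The one-round estimate in their proof contains $\gamma^2n^2$, and the factor $n^2$ is lost when the recursion is unrolled. Restoring it removes the conflict. In the worst case, local steps do not reduce the cost of client sampling within the horizon of Theorem 1.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.
- Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms*, 2001.
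- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.
- D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- A. Khaled et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
- P.-L. Lions, C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 1995.
- G. Malinovsky, K. Mishchenko, P. Richtárik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066, 2022.
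- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
- S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

# Appendix

## A Basic Facts and Notation

### A.1 Basic facts

**(F1)** The average of a uniform $C$-subset of $M$ vectors is unbiased. Its variance is $\frac{M-C}{C(M-1)}$ times the population variance (Malinovsky et al., 2022, Lemma 1).

**(F2)** For a population in $[0,1]$, this average falls below its mean by $u$ or more with probability at most $e^{-2Cu^2}$ (Hoeffding, 1963).

**(F3)** The empirical distribution function $\hat F$ of $K$ independent samples from any distribution function $F$ satisfies $\Pr(\sup|\hat F-F|\ge u)\le2e^{-2Ku^2}$ (Massart, 1990).

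**(F4)** Let $\theta$ have density $B^{-1}\cos^2(\pi\theta/(2B))$ on $[-B,B]$. Suppose we observe $\theta+X_t$ for $T$ independent variables $X_t$ with a smooth positive density $P$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge(T\mathcal I(P)+\pi^2/B^2)^{-1}$. This is the van Trees inequality (Gill and Levit, 1995).

**(F5)** If $\phi$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and $0\le\eta\le1/L$, then $x\mapsto x-\eta\nabla\phi(x)$ is $(1-\eta\mu)$-Lipschitz.

### A.2 Notation

We write $\Delta Q(s)=Q(s+1)-Q(s)$ and $\Delta^2Q(s)=Q(s+1)-2Q(s)+Q(s-1)$. The symbol $\lesssim$ hides an absolute constant, and $o(1)$ refers to $M\to\infty$, uniformly in $C$. We put $f_S=\frac1C\sum_{m\in S}f_m$ and denote the standard Gaussian density by $\varphi$.

## B Smooth Populations

### B.1 Square roots of nonnegative sequences

The following discrete Lions–Villani inequality controls $\sqrt Q$ without a lower bound on $Q$.

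**Lemma 2.** If $Q:\mathbb Z\to[0,\infty)$ has finite support, then
$$\sum_s\big(\Delta\sqrt Q(s)\big)^4\le121\sum_s\big(\Delta^2Q(s)\big)^2 .$$

*Proof.* Let $w=\sqrt Q$. At a site $s$, put $a=\Delta w(s)$, $c=\Delta w(s-1)$, $r=\max\{|a|,|c|\}$ and
$$q=\Delta^2Q(s)=2w(s)(a-c)+a^2+c^2 .$$
Summation by parts gives $\sum_s2w(s)(a^3-c^3)=-\sum_s(a^4+c^4)$. Hence
$$\sum_s(a^2+ac+c^2)\,q=\sum_sac(a+c)^2.\tag{2}$$
We claim that at every site
$$r^4\le3ac(a+c)^2+21q^2.\tag{3}$$

Suppose first that $ac\le0$. The differences $Q(s+1)-Q(s)$ and $Q(s-1)-Q(s)$ do not have opposite signs, and their magnitudes are at least $a^2$ and $c^2$. Thus $|q|\ge r^2$. Also $ac(a+c)^2\ge-r^4$, so (3) holds.

If $ac>0$, we may reflect the sequence and assume $a,c>0$. There are three cases.

- If $\min\{a,c\}\ge r/3$, then $3ac(a+c)^2\ge r^4$.
- If $c<a/3$, then $q\ge a^2=r^2$.
- If $a<c/3$, then $w(s)\ge c$ gives $q\le-c^2+2ac+a^2\le-\frac29r^2$.

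Each case implies (3).

Now let $X^2=\sum_sr^4$ and $Y^2=\sum_sq^2$. Summing (3), and using (2) and Cauchy–Schwarz, gives $X^2\le9XY+21Y^2$. Therefore $X\le11Y$. ∎

### B.2 Proof of Lemma 1(a)

Passing to the complementary cohort reflects and translates $Z$. This changes neither $v$ nor $\mathcal I$, so we assume $p:=C/M\le1/2$.

It suffices to find, for all large $M$, populations with $v\ge N^{2/5}$ and $v\mathcal I\le1+o(1)$. For the finitely many remaining pairs $(M,C)$, any population with $v\ge N^{2/5}$ has finite $v\mathcal I$, which we absorb into $\Lambda_M$.

Set
$$R=2N^{1/5},\qquad b=\frac{R^2}{C(1-p)},\qquad\text{so that}\quad R^2\le Cb\le2R^2 .$$
Since $N\ge\max\{M,2^C\}$, both $R$ and $b$ tend to infinity.

Draw the $z_m$ independently, each as the difference of two independent Poisson variables of mean $b/2$. Then
$$\mathbb Ee^{\zeta z_m}=e^{b(\cosh\zeta-1)}\quad(\zeta\in\mathbb C),\qquad \mathbb Ez_m^2=b,\qquad\mathbb Ez_m^4=3b^2+b .$$
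Let $P$ be the law of $Z$ given $z$, and let $\bar Z=p\sum_mz_m$ be its mean.

For independent cohorts $S,S'$, put $j=|S\setminus S'|$. We have $\Pr(j=0)=1/N$ and $\mathbb Ej=C(1-p)$. Facts (F1) and (F2) give $\operatorname{Var}(j/C)\le1/M$ and $\Pr(j\le C/4)\le e^{-C/8}$. Consequently,
$$\mathbb E\big[(C/j)^{5/2};\ j\ge1\big]\le32+C^{5/2}e^{-C/8}\lesssim1.\tag{4}$$

**Step 1: a Fourier estimate.** For $\lambda\in\{0,\pm1/R\}$, define
$$\Phi_\lambda(\xi)=\sum_sP(s)e^{(\lambda+\mathrm i\xi)s}.$$
Expand $|\Phi_\lambda|^2$ over the pair $(S,S')$ and average over $z$. The sets $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ contribute independent factors, so
$$\mathbb E|\Phi_\lambda(\xi)|^2=\mathbb E\exp\big\{(C-j)b(\cosh2\lambda-1)+2jb(\cosh\lambda\cos\xi-1)\big\}.$$
We have $|\lambda|\le1$, $Cb\lambda^2\le2$ and
$$\cosh\lambda\cos\xi-1\le(\cosh\lambda-1)-(1-\cos\xi).$$
Therefore $\mathbb E|\Phi_\lambda(\xi)|^2\lesssim\mathbb Ee^{-2jb(1-\cos\xi)}$.

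On $[-\pi,\pi]$ we have $1-\cos\xi\ge2\xi^2/\pi^2$. Integrating, and using $b\ge R^2/C$ and (4), we obtain
$$\mathbb E\int_{-\pi}^\pi\xi^4|\Phi_\lambda(\xi)|^2d\xi\ \lesssim\ \frac1N+\mathbb E\big[(jb)^{-5/2};\ j\ge1\big]\ \lesssim\ R^{-5}.\tag{5}$$
The term $1/N$ comes from $S=S'$, and it dictates our choice of $R$.

**Step 2: the Gaussian limit.** Let
$$\chi(\xi)=\sum_sP(s)e^{\mathrm i\xi(s-\bar Z)/R}.$$
For fixed $\xi$, uniformly over $c\in[-1,1]^M$,
$$\mathbb Ee^{\mathrm i\xi\langle c,z\rangle/R}=\exp\Big\{-b\sum_m\big(1-\cos(\xi c_m/R)\big)\Big\}=\exp\Big\{-(1+o(1))\frac{\xi^2\|c\|^2}{2C(1-p)}\Big\}.$$
The vector $c=\mathbf 1_S-p\mathbf 1$ has $\|c\|^2=C(1-p)$, so $\mathbb E\chi(\xi)\to e^{-\xi^2/2}$. The vector $c=\mathbf 1_S-\mathbf 1_{S'}$ has $\|c\|^2=2j$, and $j/(C(1-p))\to1$ in probability, so $\mathbb E|\chi(\xi)|^2\to e^{-\xi^2}$. Hence $\chi(\xi)\to e^{-\xi^2/2}$ in mean square.

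Define
$$E(z)=\int_{-\pi R}^{\pi R}(1+|\xi|)\,\big|\chi(\xi)-e^{-\xi^2/2}\big|\,d\xi ,$$
and fix $A\ge1$. By bounded convergence, the range $|\xi|\le A$ contributes $o(1)$ to $\mathbb EE(z)$.

Inequality (5) with $\lambda=0$ says that $\mathbb E\int_{-\pi R}^{\pi R}\xi^4|\chi|^2\lesssim1$. By Cauchy–Schwarz, the range $|\xi|>A$ therefore contributes $\lesssim A^{-1/2}$. Since $A$ is arbitrary, $\mathbb EE(z)\to0$.

**Step 3: choosing the population.** By (F1),
$$\frac v{R^2}=\frac{1}{(M-1)b}\sum_m(z_m-\bar z)^2,$$
where $\bar z$ is the mean of the $z_m$. This tends to $1$ in probability by Chebyshev's inequality. Also $\mathbb E\bar Z^2=pCb\le R^2$.

By Markov's inequality and a union bound, for all large $M$ we can therefore fix $z$ such that
$$v=(1+o(1))R^2,\qquad|\bar Z|\le3R,\qquad E(z)=o(1),\qquad\int_{-\pi}^\pi\xi^4|\Phi_\lambda|^2\lesssim R^{-5}\tag{6}$$
for all three values of $\lambda$. In particular, $v\ge N^{2/5}$.

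**Step 4: the bulk.** Put $u=\sqrt P$ and $y_s=(s-\bar Z)/R$. Fourier inversion gives
$$RP(s)=\frac1{2\pi}\int_{-\pi R}^{\pi R}e^{-\mathrm i\xi y_s}\chi(\xi)\,d\xi .$$
The formula for $R^2\Delta P(s)$ has the additional multiplier $R(e^{-\mathrm i\xi/R}-1)$. This has modulus at most $|\xi|$ and tends to $-\mathrm i\xi$. Since $E(z)=o(1)$, we get, uniformly in $s$,
$$RP(s)=\varphi(y_s)+o(1),\qquad R^2\Delta P(s)=\varphi'(y_s)+o(1).$$
Fix $A\ge8$. For $|s|\le AR$ we have $|y_s|\le A+3$, where $\varphi$ is bounded away from zero. Comparing a Riemann sum with its integral gives
$$4R^2\sum_{|s|\le AR}(\Delta u(s))^2=\frac1R\sum_{|s|\le AR}\frac{4\,(R^2\Delta P(s))^2}{\big(\sqrt{RP(s)}+\sqrt{RP(s+1)}\big)^2}\le\int\frac{\varphi'^2}\varphi+o(1)=1+o(1).\tag{7}$$

**Step 5: the tails.** For $\lambda=\pm1/R$, put $Q(s)=e^{\lambda s}P(s)$ and $w=\sqrt Q$. Lemma 2, Parseval's identity and (6) give
$$\sum_s(\Delta w(s))^4\lesssim\int_{-\pi}^\pi(2-2\cos\xi)^2|\Phi_\lambda(\xi)|^2d\xi\lesssim R^{-5}.$$
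Moreover,
$$\Delta u(s)=e^{-\lambda s/2}\Delta w(s)-(e^{\lambda/2}-1)\,u(s+1),\qquad|e^{\lambda/2}-1|\le1/R .$$
We apply Cauchy–Schwarz to the first term, and Chebyshev's inequality with (6) to the second:
$$\begin{aligned}\sum_{\lambda s>A}(\Delta u(s))^2&\le2\Big(\sum_s(\Delta w(s))^4\Big)^{1/2}\Big(\sum_{\lambda s>A}e^{-2\lambda s}\Big)^{1/2}+\frac2{R^2}\Pr(|Z|\ge AR-1)\\&\lesssim R^{-2}\big(e^{-A}+A^{-2}\big).\end{aligned}\tag{8}$$
The two signs of $\lambda$ cover all $|s|>AR$. Combining (6), (7) and (8) yields
$$v\,\mathcal I(P)\le1+O(A^{-2})+o(1).$$
The population does not depend on $A$, so letting $A\to\infty$ completes the proof. ∎

### B.3 Proof of Lemma 1(b)

Keep $p$, $R$ and $b$, but draw $z_m\sim\mathcal N(0,b)$. Let $P$ be the density of $Z+W$ given $z$. Define $\Phi_\lambda$ and $\chi$ by integrals in place of sums. The same expansion over $(S,S')$ gives
$$\mathbb E|\Phi_\lambda(\xi)|^2=e^{\lambda^2-\xi^2}\,\mathbb E\exp\big\{2(C-j)b\lambda^2+jb(\lambda^2-\xi^2)\big\}\lesssim\mathbb Ee^{-(1+jb)\xi^2}.$$
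Hence (5) holds with the integral taken over $\mathbb R$.

In Step 2, the formula $\mathbb Ee^{\mathrm i\xi\langle c,z\rangle/R}=\exp\{-\xi^2\|c\|^2/(2C(1-p))\}$ is now exact, and $W$ contributes a factor $e^{-\xi^2/(2R^2)}\to1$ to $\chi$. Steps 2 and 3 thus give (6), with all frequency integrals over $\mathbb R$.

Fourier inversion gives $RP(s)=\varphi(y_s)+o(1)$ and $R^2P'(s)=\varphi'(y_s)+o(1)$, uniformly in $s$. With $u=\sqrt P$, it follows that
$$4R^2\int_{|s|\le AR}u'^2\le1+o(1).$$

For the tails, let $Q=e^{\lambda s}P$ and $w=\sqrt Q$. The function $Q$ is a finite positive combination of Gaussian densities, so integration by parts produces no boundary terms. From $Q''=2ww''+2w'^2$ we get $\int Q''w'^2=\frac43\int w'^4$. By Cauchy–Schwarz and Parseval's identity,
$$\int w'^4\le\frac9{16}\int Q''^2\lesssim R^{-5}.$$
Since $u'=e^{-\lambda s/2}w'-\lambda u/2$, the calculation (8) gives $\int_{\lambda s>A}u'^2\lesssim R^{-2}(e^{-A}+A^{-2})$. We conclude as in part (a). ∎

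## C Lower Bounds

### C.1 Estimating an integer shift

We use a lattice form of the van Trees inequality.

**Lemma 3.** Let $\omega$ and $P$ be finitely supported laws on $\mathbb Z$. Draw $\theta\sim\omega$ and observe $Y_t=\theta+Z_t$ for $T$ independent variables $Z_t\sim P$. Every real-valued, possibly randomized estimator satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{T\mathcal I(P)+\mathcal I(\omega)}-\frac14 .$$

*Proof.* By conditioning on the seed, we may take $\hat\theta$ deterministic. Let
$$J(\theta,y)=\omega(\theta)\prod_tP(y_t-\theta),\qquad J_+(\theta,y)=J(\theta+1,y).$$
Shifting the summation index gives
$$\sum_{\theta,y}\big(\hat\theta(y)-\theta-\tfrac12\big)(J_+-J)=1 .$$
Factor $J_+-J=(\sqrt{J_+}-\sqrt J)(\sqrt{J_+}+\sqrt J)$ and apply Cauchy–Schwarz:
$$1\le\sum\big(\sqrt{J_+}-\sqrt J\big)^2\cdot2\sum\big(\hat\theta-\theta-\tfrac12\big)^2(J_++J).$$
The second factor equals $4\mathbb E(\hat\theta-\theta)^2+1$. Since $\sum_s\sqrt{P(s)P(s+1)}=1-\mathcal I(P)/8$, and likewise for $\omega$, the first factor equals
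$$2-2\Big(1-\frac{\mathcal I(\omega)}8\Big)\Big(1-\frac{\mathcal I(P)}8\Big)^T\le\frac{\mathcal I(\omega)+T\mathcal I(P)}4 .$$
Rearranging proves the claim. ∎

### C.2 Proof of Theorem 1

Take $z$ from Lemma 1(a), let $\bar Z=\mathbb EZ$, and put $h=\sqrt{V/(\mu^2v)}$. For $\theta\in\mathbb Z$, define
$$a_m=h(\theta+Cz_m-\bar Z),\qquad f_m^i(x)=\frac\mu2\|x-a_me_1\|^2.\tag{9}$$
Then $x_*=h\theta e_1$.

The cohort average of the $a_m$ is $h(\theta+Z-\bar Z)$, which has variance $h^2v=V/\mu^2$. By (F1), this means $\sigma_*=\sigma$. All losses on a client coincide, so Assumption 1 holds whenever $|h\theta|\le D$.

Let $Y_t=\theta+\sum_{m\in S_t}z_m$. By (1), the reply $g_t$ is a fixed function of $(x_t,\gamma_t,Y_t)$. By induction on $t$, the quantity $\hat\theta=\langle\hat x,e_1\rangle/h$ is a function of $Y_0,\dots,Y_{T-1}$ and the server's seed.

Let $k=\lceil D/h\rceil$ and choose the prior
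$$\omega(\theta)=\frac1k\cos^2\frac{\pi\theta}{2k},\qquad|\theta|<k .$$
It sums to one and is supported on $|h\theta|\le D$. Its information is
$$\mathcal I(\omega)=\frac{16}k\sin^2\frac\pi{4k}\sum_{\theta=-k}^{k-1}\sin^2\frac{\pi(2\theta+1)}{4k}=16\sin^2\frac\pi{4k}\le\frac{\pi^2h^2}{D^2}.$$
By Lemma 3, the error averaged over this prior satisfies
$$\mathbb E\|\hat x-x_*\|^2\ge h^2\,\mathbb E(\hat\theta-\theta)^2\ge\Big(\frac{T\Lambda_M}{h^2v}+\frac{\pi^2}{D^2}\Big)^{-1}-\frac{h^2}4 .$$
Some fixed $\theta$ has at least this error. Substituting $h^2v=V/\mu^2$ and $v\ge N^{2/5}$ finishes the proof. ∎

### C.3 Proof of Theorem 3

Let $\Lambda=\sup_M\Lambda_M$ and $\mu=\min\{L,\sqrt{V/T}/D\}$. Apply Theorem 1 with $\sigma$ reduced so that the sampling variance is $\mu^2D^2T\le V$. On the resulting problem,
$$\mathbb Ef(\hat x)-f(x_*)=\frac\mu2\,\mathbb E\|\hat x-x_*\|^2\ge\frac{\mu D^2}2\Big(\frac1{\Lambda+\pi^2}-\frac T{4N^{2/5}}\Big).$$
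The claim follows with $c=1/(4(\Lambda+\pi^2))$. ∎

### C.4 Proof of Theorem 4

Use (9) with $z$ from Lemma 1(b) and a real parameter $\theta\in[-D/h,D/h]$. Since $\gamma_t\le1/L$, we have $0<\beta_t\le1$ in (1). Hence
$$\beta_t\mu h\le\sqrt{V/v}\le\nu .$$

Suppose we observe $Y_t=\theta+\sum_{m\in S_t}z_m+W_t$, with independent standard Gaussians $W_t$. Substituting $h(Y_t-\bar Z)$ for the cohort average in (1) produces $g_t$ plus Gaussian noise of variance at most $\nu^2$ in the first coordinate. Adding independent Gaussian noise raises the covariance to exactly $\nu^2I$.

The server can thus be simulated from the $Y_t$. Now apply (F4) with $B=D/h$ and $\mathcal I(Z+W)\le\Lambda_M/v$, and multiply by $h^2$. ∎

## D Upper Bounds

### D.1 Small client stepsizes

**Lemma 4.** Under Assumption 1, for $\gamma\le1/L$ and any order of the local data,
$$\|g_{t,m}-\nabla f_m(x_t)\|\le\gamma nL\big(L\|x_t-x_*\|+\sqrt M\,\tau\big).$$

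*Proof.* By (F5) with $\mu=0$, a step on $f_m^i$ increases the distance from $x_t$ by at most $\gamma\|\nabla f_m^i(x_t)\|$. Every local iterate is therefore within
$$\gamma\sum_i\|\nabla f_m^i(x_t)\|\le\gamma n\big(L\|x_t-x_*\|+\sqrt M\,\tau\big)$$
of $x_t$. The vector $g_{t,m}$ is the average of the gradients used in the pass, so the claim follows from smoothness. ∎

### D.2 Proof of Theorem 2

Fix $T$. By Lemma 4 and induction on $t$, the iterates converge as $\gamma\to0$ to those of
$$x_{t+1}=x_t-\eta_t\nabla f_{S_t}(x_t).$$
The convergence is uniform over problems, cohorts and data orders, so it suffices to analyze this recursion.

Split $\nabla f_S(x)$ into $\nabla f_S(x_*)$ and a remainder of norm at most $L\|x-x_*\|$. By (F1) and Young's inequality, its variance is at most
$$(1+\epsilon)V+\frac{2L^2}\epsilon\|x-x_*\|^2 .$$
Put $r_t=(t+t_0)^2\,\mathbb E\|x_t-x_*\|^2$. Since $\eta_t\le1/L$, unbiasedness and (F5) give
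$$r_{t+1}\le\Big(1+\frac{2\kappa^2}{\epsilon(t+t_0)^2}\Big)r_t+\frac{(1+\epsilon)V}{\mu^2}.$$
We have $\sum_{t\ge0}(t+t_0)^{-2}\le1/(t_0-1)\le\epsilon^2/(2\kappa^2)$, so the product of all the growth factors is at most $e^\epsilon$. Thus
$$r_T\le e^\epsilon\Big(t_0^2D^2+\frac{(1+\epsilon)TV}{\mu^2}\Big).$$
Dividing by $(T+t_0)^2\ge T^2$ proves the theorem. ∎

### D.3 Proof of Theorem 5

The server sends the same point $x$ for $K$ rounds. For $\|x-x_*\|\le2D$, Lemma 4 shows that each reply is within $\zeta$ of $\nabla f_{S_t}(x)$, where $\zeta\to0$ as $\gamma\to0$. In each model we construct an estimate of $\nabla f(x)$ whose error tends to zero with $\zeta$, except with probability $\delta/k$.

**(i)** Fix a coordinate, and let $b_1\le\dots\le b_N$ be its values over all $N$ cohort gradients. Their distribution function takes values in multiples of $1/N$. If the empirical distribution function of the sampled exact values is strictly within $1/(2N)$ of it, then the empirical quantile at level $(\ell-\frac12)/N$ equals $b_\ell$ for every $\ell$.

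By (F3), this happens in all $d$ coordinates with probability at least $1-\delta/k$. Perturbing the samples by at most $\zeta$ moves each quantile by at most $\zeta$. The average of the $N$ observed quantiles is therefore within $\zeta$ of the corresponding coordinate of $\nabla f(x)$.

**(ii)** In each round, keep one of the individual updates, chosen uniformly. It comes from a uniformly random client. Apply the argument of (i) with $M$ in place of $N$.

**(iii)** Since $1\le C<M$, the cohort indicator vectors span $\mathbb R^M$. Fix a basis among them and relabel the clients uniformly at random. Each basis vector becomes the indicator of a uniform cohort, and at least $M-r$ of them lie outside any given $r$-dimensional subspace. A new cohort therefore increases the current rank $r$ with probability at least $(M-r)/M$.

After $K$ rounds, the expected rank deficit is at most $Me^{-K/M}\le\delta/k$. At full rank, $\frac CM\mathbf 1$ is a linear combination of $M$ observed indicators, with coefficients bounded in terms of $M$. The same combination of the replies estimates $\nabla f(x)$.

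In each case, choose $\gamma$ so that the gradient error is at most $\mu\rho/2$. Take $k$ gradient steps of size $1/L$ from the origin. With probability at least $1-\delta$, all the estimates succeed. By (F5), the distance to $x_*$ after $\ell$ steps is then at most $(1-1/\kappa)^\ell D+\rho/2$. This never exceeds $2D$, and it is at most $\rho$ for $\ell=k$. ∎
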